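\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Crit}{\mathcal{C}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\Diag}{\operatorname{diag}}

\title{On the best convergence factor of Galerkin coarse spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the infimum $\rho_m$ of the asymptotic convergence factor of a two-level method over all real Galerkin coarse spaces of dimension $m$. Ciaramella and Vanzan showed for $m=1$ that a combination of two eigenvectors can beat the spectral coarse space. We treat every $m$, assuming that the slow eigenvalues of the smoother are real and semisimple and that the system matrix $A$ satisfies a positivity condition, for instance $A+A^\top\succ0$. We prove that $\rho_m\le r_m$, where $r_m$ is the optimum of the symmetric problem with the same slow eigenvalues. If $r_m>0$, the inequality is strict unless the eigenvalues that determine $r_m$ satisfy a multiplicity or an orthogonality condition. This criterion is exact for $m=1$ and $A+A^\top\succ0$. Finally, for each fixed $\delta\in(0,1)$, it is NP-hard to distinguish $\rho_1=0$ from $\rho_1\ge1-\delta$, even for a Richardson smoother with simple real eigenvalues and nearly orthonormal eigenvectors.
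\end{abstract}

\section{Introduction}\label{sec:intro}

This work is about the fastest asymptotic convergence that a two-level method can reach with a coarse space of prescribed size. Let $A\in\R^{n\times n}$ be invertible and let $1\le m<n$. One iteration for $Au=f$ consists of
\begin{align*}
u^{k+1/2}&=u^k+M^{-1}(f-Au^k), &&\text{(smoothing)}\\
u^{k+1}&=u^{k+1/2}+P(P^\top AP)^{-1}P^\top(f-Au^{k+1/2}). &&\text{(Galerkin correction)}
\end{align*}
The coarse space $V_c$ is the range of $P\in\R^{n\times m}$, and it is \emph{admissible} if $P^\top AP$ is invertible. With the real matrix $G=I-M^{-1}A$, the error is propagated by
\begin{equation}\label{eq:T}
T=[I-P(P^\top AP)^{-1}P^\top A]\,G .
\end{equation}
We regard $A$ and $G$ as the data, and denote by $\rho_m$ the infimum of $\rho(T)$ over all admissible coarse spaces of dimension $m$. Order the eigenvalues of $G$ so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. A \emph{spectral coarse space} is an invariant subspace belonging to $\lambda_1,\dots,\lambda_m$. If it is real and admissible, it gives $\rho(T)=|\lambda_{m+1}|$. Ciaramella and Vanzan \cite{CV} asked for the minimizer of $\rho(T)$, which leads to the question: \textbf{how far below $|\lambda_{m+1}|$ does $\rho_m$ lie, and can it be computed?}

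For symmetric positive definite problems, spectral coarse spaces of the symmetrized smoother minimize $\|T\|_A$ \cite{BCKFH,XZ}. Garc\'ia Ramos and Nabben \cite{GN} proved that $\rho_m=\lambda_{m+1}$ if $A$ and $M-A$ are symmetric positive definite. For a general convergent symmetric smoother they gave the bound $\rho_m\le|\lambda_{m+1}|$. Recent work on nonsymmetric problems lets the restriction differ from $P^\top$. It minimizes either the spectral radius among transfer operators made of eigenvectors \cite{ABKKSS}, or a norm of the error operator \cite{KSW,NR}. These results do not determine $\rho_m$.

The closest result to ours is \cite[Theorem 1]{CV}; see also \cite{CV2} for substructured Schwarz methods. It assumes that $A$ and $G$ have common eigenvectors $v_j$, takes $m=1$, and analyzes the family $V_c=\Span\{v_1+\varepsilon v_2\}$. For real eigenvalues with $|\lambda_3|<|\lambda_2|$, and under a sign condition on $A$, this family improves on $|\lambda_2|$ if $\lambda_1\lambda_2<0$, or if $\lambda_1\ne\lambda_2$ and $v_1^\top v_2\neq0$. Larger $m$ and general coarse spaces are explored there by numerical optimization.

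Our results are stated in terms of the following number. Let $\mu_j^+$ be the $j$th largest positive eigenvalue of $G$, counted with multiplicity, and let $\mu_j^+=0$ if there are fewer than $j$. Define $\mu_j^-$ in the same way for $-G$, and set
\begin{equation}\label{eq:rm}
r_m:=\max\{\mu^+_{m+1},\mu^-_{m+1}\}\le|\lambda_{m+1}| .
\end{equation}
For a real spectrum symmetric about zero and $2m<n$, one has $r_m=|\lambda_{2m+1}|$.

In Section \ref{sec:comp} we assume that the eigenvalues of modulus at least $r_m$ are real and semisimple, together with a positivity condition on $A$. The matrices $A$ and $G$ need not commute. We prove that $\rho_m\le r_m$ for every $m$, with equality in the symmetric positive definite case. When $r_m>0$, we identify two obstructions and prove that $\rho_m<r_m$ whenever both are absent. For $m=1$ and $A+A^\top\succ0$, this criterion is necessary and sufficient. In Section \ref{sec:hard} we show that approximating $\rho_1$ is NP-hard. In Section \ref{sec:model} we decide, for every $m$, whether $\rho_m=r_m$ for the advection--diffusion problem of \cite{CV} with mesh P\'eclet number below one.

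\section{A compression approach}\label{sec:comp}

Let $X$ be a finite-dimensional real space, $b$ a nondegenerate bilinear form on $X$, not necessarily symmetric, and $H:X\to X$ a linear map. If $b$ is nondegenerate on a subspace $W$, the \emph{compression} $H_W:W\to W$ is defined by
\[
b(y,H_Wx)=b(y,Hx)\qquad\text{for all }x,y\in W.
\]
Clearly $(H_W)_{W'}=H_{W'}$ if $W'\subset W$ and $b$ is also nondegenerate on $W'$. The two-level method corresponds to
\begin{equation}\label{eq:triple}
X=\R^n,\qquad b(y,x)=y^\top A^{-\top}x,\qquad H=G^\top .
\end{equation}
The next lemma is a form of a spectral identity of Garc\'ia Ramos, Kehl and Nabben; see \cite[Theorem 1.1]{GN}.

\begin{lemma}[Spectrum of $T$]\label{lem:T}
A coarse space $V_c$ of dimension $m$ is admissible if and only if $b$ is nondegenerate on its Euclidean orthogonal complement $W$. In this case $\det(\lambda-T)=\lambda^m\det(\lambda-H_W)$.
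\end{lemma}

\begin{proof}
We have $\{x:b(W,x)=0\}=A^\top V_c$. This space meets $W$ trivially if and only if $P^\top A^\top P$ is invertible. Then $\Pi=I-A^\top P(P^\top A^\top P)^{-1}P^\top$ projects onto $W$ along $A^\top V_c$, so $H_W=\Pi H|_W$. The matrix $T^\top=H\Pi$ has the same characteristic polynomial as $\Pi H$, whose range lies in $W$.
\end{proof}

We shall build $W$ one hyperplane at a time. For a real semisimple eigenvalue $\mu$ of $H$, let $Z_\mu$ be its spectral projector, and put
\[
U_\mu=\ker(H-\mu),\qquad U'_\mu=\{y:b(y,(H-\mu)X)=0\},\qquad w_\mu(z)=b(Z_\mu z,z).
\]
For a set $\Sigma$ of such eigenvalues, $U_\Sigma$ and $U'_\Sigma$ denote the sums of these spaces over $\mu\in\Sigma$. Since $(H-\mu)X=\ker Z_\mu$, nondegeneracy of $b$ gives
\begin{equation}\label{eq:ann}
b(U'_\Sigma,z)=0\iff Z_\mu z=0\text{ for all }\mu\in\Sigma .
\end{equation}
In particular, $\dim U'_\Sigma=\dim U_\Sigma$.

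\begin{lemma}[One coarse function]\label{lem:one}
Let $b(z,z)\ne0$. Then $b$ is nondegenerate on $W_z=\{y:b(y,z)=0\}$, and $H_z:=H_{W_z}$ satisfies
\begin{equation}\label{eq:one}
H_zx=Hx-\frac{b(Hx,z)}{b(z,z)}\,z,\qquad
b(z,z)\,\frac{\det(\lambda-H_z)}{\det(\lambda-H)}=b\big((\lambda-H)^{-1}z,z\big)=:f_z(\lambda).
\end{equation}
Let $\mu$ be a real semisimple eigenvalue of $H$ of multiplicity $d$, and let $w_\mu(z)\neq0$. Then $\mu$ has algebraic and geometric multiplicity $d-1$ for $H_z$, and the spaces $U_\mu$, $U'_\mu$ of $H_z$ are $U_\mu\cap W_z$, $U'_\mu\cap W_z$.
\end{lemma}

\begin{proof}
In a basis formed by $z$ and a basis of $W_z$, the matrix of $b$ is block triangular, so $b$ is nondegenerate on $W_z$. The first formula follows from the definition of $H_z$. The first coordinate of a vector $x$ in this basis is $b(x,z)/b(z,z)$, and $H_z$ is the lower right block of $H$. Thus the second formula is Cramer's rule for the first diagonal entry of $(\lambda-H)^{-1}$.

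If $w_\mu(z)\ne0$, then $f_z$ has a simple pole at $\mu$ with residue $w_\mu(z)$, so the algebraic multiplicity drops to $d-1$. The two intersections have dimension at least $d-1$ and lie in the corresponding spaces of $H_z$. Those have dimension at most $d-1$.
\end{proof}

For \eqref{eq:triple}, the coarse space $\Span\{p\}$ corresponds to $z=A^\top p$, and then
\begin{equation}\label{eq:fp}
b(z,z)=p^\top Ap,\qquad f_z(\lambda)=p^\top A(\lambda-G)^{-1}p .
\end{equation}

We call an $H$-invariant subspace $E$ \emph{regular} if $H|_E$ is diagonalizable over $\R$ and $\det[b(u_i,u_j)]>0$ for all linearly independent eigenvectors $u_1,\dots,u_s\in E$. Every nonzero invariant subspace of $E$ then has a positive Gram determinant, in any basis.

The following lemma extends the pairing of eigenvalues of opposite signs used in \cite[Theorem 1]{CV}. In the Hermitian case such pairings also appear in \cite{CKZ}.

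\begin{lemma}[Removing one or two eigenvalues]\label{lem:pair}
Let $E$ be regular, with a basis of eigenvectors $u_1,\dots,u_s$ and eigenvalues $\alpha_1,\dots,\alpha_s$. Let $\ell=1$, or let $\ell=2$ and $\alpha_1\alpha_2<0$. Put $F=\Span\{u_j:j>\ell\}$. There is $z_0\in E$ such that
\begin{equation}\label{eq:z0}
b(z_0,z_0)=1,\qquad b(F,z_0)=0,\qquad f_{z_0}(\lambda)=\frac{\lambda^{\ell-1}}{\prod_{j\le\ell}(\lambda-\alpha_j)} .
\end{equation}
The spectrum of $H_{z_0}$ is that of $H$, with $\alpha_1,\dots,\alpha_\ell$ removed and $\ell-1$ zeros added. Moreover, $H_{z_0}=H$ on $F$, so $F$ is regular for $H_{z_0}$.
\end{lemma}

\begin{proof}
For $j\le\ell$, let $\hat u_j\in u_j+F$ satisfy $b(F,\hat u_j)=0$. The $\ell\times\ell$ matrix $S=[b(u_i,\hat u_j)]$ is a Schur complement of the Gram matrix of $E$. Its principal minors are quotients of Gram determinants of eigenvectors, and hence positive. For $z=\sum_jx_j\hat u_j$ we have $b(F,z)=0$ and
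\[
f_z(\lambda)=\sum_{j\le\ell}\frac{w_j}{\lambda-\alpha_j},\qquad b(z,z)=\sum_{j\le\ell}w_j,\qquad w_j=x_j(Sx)_j .
\]
For $\ell=1$, take $x_1=S_{11}^{-1/2}$. For $\ell=2$, take $x=(1,t)^\top$, where
\[
|\alpha_2|(S_{11}+S_{12}t)=|\alpha_1|\,t\,(S_{21}+S_{22}t).
\]
This quadratic equation has a real root $t\ne0$ because $S_{11},S_{22}>0$. It says that $|\alpha_2|w_1=|\alpha_1|w_2$. If $w_1,w_2\le0$, then $-S_{12}t\ge S_{11}$ and $-S_{21}t\ge S_{22}t^2$, which contradicts $\det S>0$. Hence $w_1,w_2>0$, and we rescale $z$ so that $w_1+w_2=1$. Since $\alpha_2w_1+\alpha_1w_2=0$, we obtain \eqref{eq:z0}. The remaining claims follow from \eqref{eq:one}.
\end{proof}

To go beyond this construction we need residues $w_\mu(z)$ of negative sign, which never occur in the symmetric positive definite case. A nonempty set $\Sigma$ of real semisimple eigenvalues is called \emph{decoupled} if $U_\Sigma=U'_\Sigma$. For \eqref{eq:triple}, this means
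\begin{equation}\label{eq:dec}
\sum_{\mu\in\Sigma}\ker(G^\top-\mu)=A\sum_{\mu\in\Sigma}\ker(G-\mu).
\end{equation}
If $A$ and $G$ have a common eigenbasis $v_1,\dots,v_n$, then \eqref{eq:dec} says that $v_i^\top v_j=0$ whenever $\lambda_i\in\Sigma$ and $\lambda_j\notin\Sigma$.

\begin{lemma}[Negative residues]\label{lem:neg}
Let $\Crit$ be a set of real semisimple eigenvalues with no decoupled subset, and let $b(U_\Crit,z_0)=0$. Then every open neighborhood of $z_0$ contains a vector $z$ with $w_\mu(z)<0$ for all $\mu\in\Crit$.
\end{lemma}

\begin{proof}
Suppose that a vector $z$ in the neighborhood and a set $\Sigma\subset\Crit$ satisfy
\begin{equation}\label{eq:greedy}
b(U_\Sigma,z)=0,\qquad w_\mu(z)<0\ \text{ for all }\mu\in\Crit\setminus\Sigma .
\end{equation}
This holds for $z=z_0$ and $\Sigma=\Crit$. It suffices to show that a nonempty $\Sigma$ can be made smaller.

The spaces $U_\Sigma$ and $U'_\Sigma$ are distinct and have equal dimension. Hence some $y$ satisfies $b(U_\Sigma,y)=0$ and $b(U'_\Sigma,y)\neq0$. By \eqref{eq:ann}, after adding a small multiple of $y$ to $z$ we have $Z_\mu z\ne0$ for some $\mu\in\Sigma$, and \eqref{eq:greedy} still holds. Since $Z_\mu z\notin U_{\Sigma\setminus\{\mu\}}$, there is $y'$ with $b(U_{\Sigma\setminus\{\mu\}},y')=0$ and $b(Z_\mu z,y')=-1$. Using $b(U_\mu,z)=0$, we get
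\[
w_\mu(z+ty')=-t+t^2w_\mu(y') .
\]
For small $t>0$, the vector $z+ty'$ satisfies \eqref{eq:greedy} with $\Sigma\setminus\{\mu\}$ in place of $\Sigma$.
\end{proof}

We now return to \eqref{eq:triple} and make the following assumption.
\begin{itemize}
\item[(R)] The invariant subspace of $G^\top$ belonging to the eigenvalues of modulus at least $r_m$ is regular.
\end{itemize}
It holds if these eigenvalues are real and semisimple and one of the following is true.
\begin{itemize}
\item[(R1)] $A+A^\top$ is positive definite.
\item[(R2)] $AG=GA$, and $A$ acts as a positive scalar on each of the corresponding eigenspaces of $G$.
\end{itemize}
Indeed, under (R1) we have $b(x,x)>0$ for $x\neq0$, so all Gram matrices of $b$ have a positive definite symmetric part. Under (R2), the matrix $A$ commutes with the spectral projectors of $G$, so $A^\top$ acts as the same scalars on the eigenspaces of $G^\top$. A Gram matrix of eigenvectors is then a Euclidean Gram matrix times a positive diagonal matrix.

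For $r_m>0$, we call $r_m$ \emph{critical} if $\mu^+_{m+1}=r_m$, and $-r_m$ \emph{critical} if $\mu^-_{m+1}=r_m$. There are one or two critical eigenvalues. Our main result shows how they govern the comparison between $\rho_m$ and $r_m$.

\begin{theorem}[The best convergence factor]\label{thm:main}
Let $1\le m<n$ and assume {\rm(R)}.
\begin{itemize}
\item[{\rm(A)}] Some admissible coarse space of dimension $m$ gives $\rho(T)\le r_m$.
\item[{\rm(B)}] If $A$ is symmetric positive definite and $AG$ is symmetric, then $\rho_m=r_m$.
\item[{\rm(C)}] If $r_m>0$ and a critical eigenvalue has multiplicity greater than $m$, then $\rho_m=r_m$.
\item[{\rm(D)}] If $r_m>0$, every critical eigenvalue has multiplicity at most $m$, and no set of critical eigenvalues is decoupled, then $\rho_m<r_m$.
\item[{\rm(E)}] If $m=1$, $r_1>0$, $A+A^\top$ is positive definite, and some set of critical eigenvalues is decoupled, then $\rho_1=r_1$.
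\end{itemize}
\end{theorem}

\begin{proof}
Write $r=r_m$. By Lemma \ref{lem:T}, we have to study $\rho(H_W)$ for subspaces $W$ of codimension $m$.

\medskip\noindent
\emph{Case} (A). The subspace $E$ in (R) has dimension greater than $m$. At most $m$ eigenvalues exceed $r$, and at most $m$ are below $-r$. So the eigenvalues of modulus greater than $r$ can be arranged in at most $m$ groups, each being a single eigenvalue or a pair of opposite signs. By splitting pairs and adding single eigenvalues of $H|_E$, we make the number of groups exactly $m$. Apply Lemma \ref{lem:pair} to the first group, replace $(X,H,E)$ by $(W_{z_0},H_{z_0},F)$, and continue with the next group. After $m$ steps, all remaining eigenvalues have modulus at most $r$.

\medskip\noindent
\emph{Case} (B). Here $b$ is an inner product and $H$ is self-adjoint. Suppose that $r=\mu^+_{m+1}>0$. Every $W$ of codimension $m$ contains a nonzero vector in the span of eigenvectors for the $m+1$ largest eigenvalues. Its Rayleigh quotient is at least $r$, so $\rho(H_W)\ge r$. The case $r=\mu^-_{m+1}>0$ follows by considering $-H$, and (A) gives equality.

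\medskip\noindent
\emph{Case} (C). The matrix $T-G$ has rank at most $m$, so its kernel contains an eigenvector of $G$ for that critical eigenvalue. Hence $\rho(T)\ge r$ for every coarse space.

\medskip\noindent
\emph{Case} (D). We keep $r$ fixed and argue by induction on $m$, for general triples $(X,b,H)$. Call an eigenvalue \emph{slow} if its modulus is at least $r$, and call the invariant subspace of the slow eigenvalues the \emph{slow space}. Let $k_\pm$ be the number of real eigenvalues with $\pm\lambda>r$, and let $d_\pm$ be the multiplicity of $\pm r$. Put $\Crit=\{\pm r:k_\pm+d_\pm>m\}$. We say that the triple has property $\mathcal P(m)$ if
\begin{itemize}
\item[(a)] its slow space $E$ is regular;
\item[(b)] $k_\pm\le m$ and $d_\pm\le m$;
\item[(c)] no subset of $\Crit$ is decoupled;
\item[(d)] $\max\{k_++d_+,\,k_-+d_-\}\ge m$.
\end{itemize}
Under the hypotheses of (D), the triple \eqref{eq:triple} has property $\mathcal P(m)$. Property $\mathcal P(0)$ implies $\rho(H)<r$. It therefore suffices to show that, if $\mathcal P(m)$ holds with $m\ge1$, then some $(W_z,b,H_z)$ has property $\mathcal P(m-1)$. We mark the counts and the set $\Crit$ of this new triple with a tilde.

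\smallskip
\emph{Step 1: the unperturbed vector.} By (d), $E\ne\{0\}$. Form a group from the largest positive slow eigenvalue and the smallest negative slow eigenvalue, omitting one if it does not exist. Lemma \ref{lem:pair} gives $z_0$ and $F$. The slow space of $H_{z_0}$ is $F$, and each nonzero number $k_\pm+d_\pm$ has dropped by one. If $\Crit$ is empty, then $z=z_0$ gives $\mathcal P(m-1)$.

Assume now that $\Crit\ne\emptyset$. For $\mu=\pm r\in\Crit$, condition (b) gives $k_\pm\ge1$ and $d_\pm\ge1$. So the group contains an eigenvalue with the sign of $\mu$ and a larger modulus. Hence $U_\mu\subset F$, and \eqref{eq:z0} yields
\begin{equation}\label{eq:sign}
b(U_\mu,z_0)=0,\qquad \mu f_{z_0}(\mu)<0\qquad(\mu\in\Crit).
\end{equation}

\smallskip
\emph{Step 2: the perturbation.} By Lemma \ref{lem:neg}, we can choose $z$ arbitrarily close to $z_0$ such that
\begin{itemize}
\item[(i)] $w_\mu(z)<0$ for all $\mu\in\Crit$;
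\item[(ii)] $w_\nu(z)\neq0$ for every slow eigenvalue $\nu$ of $H$;
\item[(iii)] $W_z$ contains none of the nonzero spaces of the form $U_\mu\cap U'_\Sigma$ with $\mu\in\Sigma\subset\Crit$.
\end{itemize}
Indeed, (i) is an open condition, while (ii) and (iii) exclude finitely many proper algebraic sets. For (ii), note that $w_\nu(u)=b(u,u)>0$ for $0\neq u\in U_\nu$.

\smallskip
\emph{Step 3: conditions {\rm(b)} and {\rm(d)}.} Draw small disjoint discs centered at the distinct eigenvalues of $H_{z_0}$. Choose them so that they contain no eigenvalue of $H$ except possibly the center, and so that only those centered at $\pm r$ meet the circle $|\lambda|=r$. For $z$ near $z_0$, the number of eigenvalues of $H_z$ in each disc equals the multiplicity of its center for $H_{z_0}$.

Let $\nu$ be a slow center, of multiplicity $d$ for $H$. Its disc contains at most $d$ eigenvalues of $H_z$. By (ii) and Lemma \ref{lem:one}, $d-1$ of them are semisimple copies of $\nu$. A further one, if present, is simple and therefore real. Thus the slow eigenvalues of $H_z$ are real and semisimple. The count also gives $\tilde k_\pm+\tilde d_\pm\le m-1$ if $\pm r\notin\Crit$, and so $\tilde\Crit\subset\Crit$.

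For $\mu=\pm r\in\Crit$, the disc around $\mu$ does contain a further eigenvalue $\tilde\mu\neq\mu$. It is a zero of $f_z$, and it tends to $\mu$ as $z\to z_0$. Write $f_z(\lambda)=w_\mu(z)/(\lambda-\mu)+g_z(\lambda)$. The function $g_z(\lambda)$ is continuous in $(z,\lambda)$ near $(z_0,\mu)$, and $g_{z_0}=f_{z_0}$. By (i) and \eqref{eq:sign}, the number
\[
\tilde\mu-\mu=-\frac{w_\mu(z)}{g_z(\tilde\mu)}
\]
has the sign of $-\mu$, so $|\tilde\mu|<r$. Hence $\tilde k_\pm=k_\pm-1$ and $\tilde d_\pm=d_\pm-1$, whose sum is at least $m-1$. This proves (b) and (d) for $m-1$.

\smallskip
\emph{Step 4: condition {\rm(a)}.} It remains to check the Gram determinants. Suppose that, for a sequence $z_j\to z_0$, the slow space of $H_{z_j}$ contains a nonzero invariant subspace $Y_j$ with nonpositive Gram determinant. Take bases of the $Y_j$ that are orthonormal for a fixed inner product on $X$. Along a subsequence they have the same size and converge to a basis of a subspace $Y\subset W_{z_0}$. By the first formula in \eqref{eq:one}, $Y$ is invariant under $H_{z_0}$, and all eigenvalues of $H_{z_0}|_Y$ are slow. So $Y\subset F$. Its Gram determinant is nonpositive, which contradicts the regularity of $F$. Thus (a) holds for $z$ close enough to $z_0$.

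\smallskip
\emph{Step 5: condition {\rm(c)}.} Let $\emptyset\ne\Sigma\subset\tilde\Crit$. Since $\Sigma$ is not decoupled for $H$, some $\mu\in\Sigma$ has $U_\mu\not\subset U'_\Sigma$. By (b) for the new triple, $\mu$ is an eigenvalue of $H_z$, so $d=\dim U_\mu\ge2$. The space $U_\mu\cap U'_\Sigma$ has dimension at most $d-1$. By (iii),
\[
\dim(U_\mu\cap U'_\Sigma\cap W_z)\le d-2<\dim(U_\mu\cap W_z).
\]
Hence $U_\mu\cap W_z\not\subset U'_\Sigma$. By Lemma \ref{lem:one}, the new $U_\Sigma$ contains $U_\mu\cap W_z$, and the new $U'_\Sigma$ is contained in the old one. So $\Sigma$ is not decoupled for $H_z$, and the induction is complete.

\medskip\noindent
\emph{Case} (E). By (C), we may assume that the critical eigenvalues are simple. Suppose that $\rho(H_z)<r$ for some $z\neq0$, and let $\mu$ be critical. By \eqref{eq:one},
\[
w_\mu(z)=b(z,z)\,\frac{\prod_\zeta(1-\zeta/\mu)}{\prod_{\lambda_j\ne\mu}(1-\lambda_j/\mu)},
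\]
where $\zeta$ runs over the $n-1$ eigenvalues of $H_z$. The numerator is positive. The denominator is negative, because exactly one real eigenvalue has $\lambda_j/\mu>1$ and the nonreal ones come in conjugate pairs. So $w_\mu(z)<0$ for every critical $\mu$.

Let $\Sigma$ be a decoupled set of critical eigenvalues, and put $y=\sum_{\mu\in\Sigma}Z_\mu z\in U_\Sigma=U'_\Sigma$. By \eqref{eq:ann}, $b(y,z-y)=0$. Hence $\sum_{\mu\in\Sigma}w_\mu(z)=b(y,z)=b(y,y)\ge0$, a contradiction.
\end{proof}

Point (B) is the classical theory of Cauchy interlacing and its converse \cite{FP}, and is included to show that (A) is sharp. The sign count in (E) is akin to the parity interlacing property of control theory \cite{YBL}. Points (A) and (D) show that, under (R), a loss of orthogonality never raises the optimum above $r_m$, and that an arbitrarily small loss can lower it. They also settle the optimality of the spectral coarse space when (R) holds, $\lambda_{m+1}\ne0$, and no set of critical eigenvalues is decoupled. In that case, by (A), (C) and (D),
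\[
\rho_m=|\lambda_{m+1}|\iff\text{some eigenvalue of modulus $|\lambda_{m+1}|$ has multiplicity greater than $m$.}
\]

Consider now the hypotheses of \cite[Theorem 1]{CV}, with $\lambda_1\ne\lambda_2$. Replacing $A$ by $-A$ does not change \eqref{eq:T}, so we may take $A$ positive on $v_1$ and on $v_2$. If $\lambda_1\lambda_2<0$, Lemma \ref{lem:pair} recovers the value $|\lambda_3|$ found there. If $\lambda_1\lambda_2>0$, then (R2) holds and $\lambda_2$ is the only critical eigenvalue. By (D), the spectral coarse space is beaten as soon as $v_2^\top v_j\neq0$ for \emph{some} $j\ne2$, and not just for $j=1$. If $A+A^\top\succ0$, then by (E) it is globally optimal in all other cases.

Theorem \ref{thm:main} does not cover nonreal eigenvalues of modulus at least $r_m$. It also leaves undecided the nonsymmetric problems with $m\ge2$ and a decoupled set of critical eigenvalues, unless (C) applies. Point (E) does not extend to them. For example, let
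\[
A=I,\qquad G=\frac15\begin{bmatrix}4&6&0\\0&2&0\\0&0&1\end{bmatrix},\qquad m=2 .
\]
The critical eigenvalue $r_2=1/5$ is decoupled, but $W=\Span\{(1,-1,0)^\top\}$ gives $H_W=0$. Finally, (D) does not quantify the gain. The next section shows that it can be almost one, and that it is hard to compute.

\section{Computing the best coarse function}\label{sec:hard}

By Lemma \ref{lem:T}, minimizing $\rho(T)$ is a problem of placing Ritz values; see \cite{CE} for their localization in the non-Hermitian case. It also resembles static output feedback stabilization, which is NP-hard \cite{BS}. Our problem has a special quadratic structure, and we give a direct reduction from \emph{set splitting}. There one is given subsets of $\{1,\dots,\nu\}$ with two or three elements, and asks for a two-coloring of $\{1,\dots,\nu\}$ under which none of them is monochromatic. This problem is NP-complete \cite{Lov}, \cite[Problem SP4]{GJ}.

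\begin{theorem}[Hardness for one coarse function]\label{thm:hard}
Fix a rational $\delta\in(0,1)$. Consider rational matrices $A$ with simple eigenvalues in $(0,1)$ and an eigenvector matrix $V$ with $\kappa_2(V)\le1+\delta$, and let $G=I-A$.
\begin{itemize}
\item[{\rm(A)}] It is NP-hard to distinguish the instances in which an admissible one-dimensional coarse space makes $T$ nilpotent from those in which $\rho_1\ge1-\delta$.
\item[{\rm(B)}] Deciding whether $\rho_1=0$ is NP-hard even if, in addition, $A+A^\top$ is positive definite.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Construction.} Take an instance of set splitting with $t$ sets. List each set as a triple $(a,a',a'')$, with $a=a'$ if it has two elements. Put
\[
n=2(\nu+t),\qquad\theta=\frac{\delta}{100n},\qquad a_j=\theta^{2(n+1-j)},\qquad s_j=\theta^{j(j-1)/2}\qquad(1\le j\le n).
\]
For each even $j$ we define a linear form $L_j(y)=\sum_ic_{ij}y_i$ in the variables of odd index. If $j\le2\nu$, let $L_j(y)=4y_1$. If $j=2(\nu+k)$ and the $k$th triple is $(a,a',a'')$, let
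\[
L_j(y)=2y_{2a-1}+2y_{2a'-1}-4y_{2a''-1}.
\]
All other $c_{ij}$ are zero. Thus $|c_{ij}|\le4$ and $\sum_i|c_{ij}|\le8$. Also, $c_{ij}\neq0$ only if $i$ is odd, $j$ is even and $i<j$, and in that case $s_j/s_i\le\theta$. For a vector of signs, the form of a triple vanishes if the triple is monochromatic, and has modulus at least $4$ otherwise.

Let $K_{ij}=c_{ij}s_j/s_i$ and $V=I+K$. Then $K^2=0$, so $V^{-1}=I-K$. Since $\|K\|_2\le4n\theta=\delta/25$, we have $\kappa_2(V)\le1+\delta$. The matrix $A=V\Diag(a_j)V^{-1}$ is rational and can be computed in polynomial time. The eigenvalues of $G$ are $\lambda_j=1-a_j$.

\medskip\noindent
\emph{Reduction to a quadratic system.} Put $\chi(\lambda)=\det(\lambda-G)$ and $\pi_j(p)=(V^\top p)_j(V^{-1}p)_j$. Then
\[
p^\top A(\lambda-G)^{-1}p=\sum_j\frac{a_j\pi_j(p)}{\lambda-\lambda_j},\qquad \sum_j\pi_j(p)=\|p\|_2^2 .
\]
Factoring the larger term out of each difference $a_i-a_j$, we find
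\[
a_j\chi'(\lambda_j)=a_j\prod_{i\neq j}(a_i-a_j)=(-1)^{j-1}\,\frac{\det A}{s_j^{2}}\,\prod_{i\ne j}\big(1-\theta^{2|i-j|}\big).
\]
Let $q$ be a real monic polynomial of degree $n-1$ whose roots $\zeta$ satisfy $|\zeta|\le1-\delta$, and define
\[
\tau_j=\frac{q(\lambda_j)}{q(1)}\prod_{i\ne j}\big(1-\theta^{2|i-j|}\big)^{-1}
=\prod_\zeta\Big(1-\frac{a_j}{1-\zeta}\Big)\prod_{i\ne j}\big(1-\theta^{2|i-j|}\big)^{-1}.
\]
Each of the last $2n-2$ factors is within $2\theta^2/\delta\le2\cdot10^{-4}n^{-2}$ of one. Hence
\begin{equation}\label{eq:tau}
|\tau_j-1|\le10^{-3},\qquad\text{whatever the choice of $q$.}
\end{equation}

By Lemma \ref{lem:T}, \eqref{eq:one} and \eqref{eq:fp}, the space $\Span\{p\}$ is admissible with $\det(\lambda-T)=\lambda q(\lambda)$ if and only if $p^\top A(\lambda-G)^{-1}p$ is a nonzero multiple of $q/\chi$. Note that this multiple must be $p^\top Ap$, as one sees by letting $\lambda\to\infty$. Comparing residues, the condition becomes
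\[
\pi_j(p)=C(-1)^{j-1}s_j^2\tau_j\qquad(1\le j\le n)
\]
for some $C\neq0$. We have $s_1=1$ and $s_j\le\theta$ for $j\ge2$, so summing over $j$ shows that $C>0$. We rescale $p$ so that $C=1$ and write $p_j=s_jy_j$. Thus $q$ is attained by some coarse function if and only if the system
\begin{align}
y_j\big(y_j+L_j(y)\big)&=-\tau_j, &&j\text{ even},\label{eq:even}\\
y_i\big(y_i-e_i(y)\big)&=\tau_i, &&i\text{ odd},\qquad e_i(y):=\sum_jc_{ij}(s_j/s_i)^2y_j,\label{eq:odd}
\end{align}
has a real solution. Let $\eta=\max_{i\text{ odd}}|y_i|$. Equations \eqref{eq:even} alone imply $|y_j|\le|L_j(y)|\le8\eta$ for even $j$, and therefore
\begin{equation}\label{eq:e}
|e_i(y)|\le16n\theta^2\eta\le10^{-3}\eta .
\end{equation}

\medskip\noindent
\emph{Case} (A). Suppose that $\rho_1<1-\delta$. Then the system has a real solution for some $q$ as above. By \eqref{eq:odd} and \eqref{eq:e}, $|y_i^2-\tau_i|\le10^{-3}\eta^2$ for odd $i$. With \eqref{eq:tau}, this gives $\eta^2\le1.003$, and then $\big||y_i|-1\big|\le0.01$. Color the element $a$ by the sign of $y_{2a-1}$. A monochromatic triple would have $|L_j(y)|\le0.08$. But the discriminant of \eqref{eq:even} requires $L_j(y)^2\ge4\tau_j>3$. So the instance has a valid coloring.

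Conversely, take a valid coloring and let $q(\lambda)=\lambda^{n-1}$. Let $\sigma_{2a-1}=\pm1$ be the color of $a$, and let $\sigma_i=1$ for the other odd $i$. Consider the box $|y_i-\sigma_i|\le0.1$ in the odd variables. There $|L_j(y)|\ge3.2$ for all even $j$, so the larger root $y_j$ of \eqref{eq:even} is a real continuous function on the box. With these values of the even variables, \eqref{eq:tau} and \eqref{eq:e} show that
\[
(y_i)_{i\text{ odd}}\longmapsto\Big(\sigma_i\sqrt{\tau_i+y_ie_i(y)}\Big)_{i\text{ odd}}
\]
maps the box continuously into itself. By Brouwer's theorem it has a fixed point, which solves \eqref{eq:even}--\eqref{eq:odd}. The corresponding $T$ is nilpotent.

\medskip\noindent
\emph{Case} (B). Let the columns of $Q$ be an orthonormal basis of $W=p^\perp$. For $G=I-A$, the matrix of $H_W$ is $I-(Q^\top A^{-\top}Q)^{-1}$. Hence $\Span\{p\}$ is admissible with $T$ nilpotent if and only if all eigenvalues of $Q^\top A^{-1}Q$ equal one. This property is unchanged if we replace $A$ by
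\[
\hat A=(1+\xi)(A^{-1}+\xi I)^{-1},\qquad\xi=2/a_1>\|A^{-1}\|_2 .
\]
The matrix $\hat A$ has the same eigenvectors as $A$, simple eigenvalues in $(0,1)$, and a positive definite symmetric part. For $\hat A$, every $p\ne0$ is admissible, so the infimum $\rho_1$ is attained by compactness. It is zero exactly when the instance has a valid coloring.
\end{proof}

In the instances of (A), all eigenvalues of $G$ lie in $(1-\delta,1)$. Every spectral coarse space of dimension less than $n$ therefore converges with a factor above $1-\delta$. Yet, when a valid coloring exists, a single Galerkin coarse function turns the iteration into a direct solver. Note also the contrast between the two theorems for $m=1$ and $A+A^\top\succ0$. Under (R), multiplicities and the subspace identity \eqref{eq:dec} decide whether $\rho_1<r_1$, whereas deciding whether $\rho_1=0$ is NP-hard.

\section{Revisiting the advection--diffusion problem}\label{sec:model}

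The test problem of \cite{CV} is
\[
-\Delta u+c\,(\partial_xu+\partial_yu)=f\ \text{ in }(0,1)^2,\qquad u=0\ \text{ on the boundary}.
\]
It is discretized by central differences on $N\times N$ interior points, with $N\ge2$, $h=1/(N+1)$ and $n=N^2$. The smoother is damped Jacobi, $G=I-\omega h^2A/4$ with $\omega\in(0,1]$. We assume that the mesh P\'eclet number $\beta=ch/2$ lies in $[0,1)$.

Let $D$ be the diagonal matrix with entry $\big(\frac{1+\beta}{1-\beta}\big)^{(i+j)/2}$ at the grid point $(i,j)$. Then $D^{-1}AD$ is symmetric, with the orthogonal eigenvectors $\phi_{kl}(i,j)=\sin(k\pi ih)\sin(l\pi jh)$, $1\le k,l\le N$. The eigenvalues of $G$ are
\begin{equation}\label{eq:eig}
\lambda_{kl}=1-\omega+\frac\omega2\sqrt{1-\beta^2}\,\big(\cos k\pi h+\cos l\pi h\big).
\end{equation}
The symmetric part of $A$ is the discrete negative Laplacian, so (R1) applies. In particular, $\rho_m=0$ if $r_m=0$.

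\begin{theorem}[Classification for the model problem]\label{thm:model}
Let $0\le c<2/h$, $1\le m<n$ and $r_m>0$. Then $\rho_m=r_m$ if $c=0$ or $m=1$, and $\rho_m<r_m$ if $c>0$ and $m\ge2$.
\end{theorem}

\begin{proof}
For $c=0$, apply Theorem \ref{thm:main}(B). For $m=1$, a critical eigenvalue is the second largest or the second smallest one, that is, $\lambda_{12}=\lambda_{21}$ or $\lambda_{N-1,N}=\lambda_{N,N-1}$. It is multiple, so (C) applies.

Now let $c>0$ and $m\ge2$. We check the hypotheses of (D). Let $\mu>0$ be critical, of multiplicity $d$. Since \eqref{eq:eig} decreases strictly in each index, the $d$ pairs $(k,l)$ with $\lambda_{kl}=\mu$ have distinct $k$ and distinct $l$. The pairs $(k,l')$ with $l'<l$ give at least $0+1+\dots+(d-1)$ eigenvalues above $\mu$. Hence $d(d-1)/2\le m$, which for $m\ge2$ implies $d\le m$. For $\mu<0$, use $l'>l$ instead.

Suppose that a set $\Sigma$ of eigenvalues is decoupled, and let $\Phi=\Span\{\phi_{kl}:\lambda_{kl}\in\Sigma\}$. Condition \eqref{eq:dec} reads $D^{-1}\Phi=D\Phi$, so $\Phi$ is invariant under $D^2$. Since $c>0$, the unit vector $e$ at the grid point $(1,1)$ belongs to a simple eigenvalue of $D^2$. Thus $ee^\top$ is a polynomial in $D^2$ and leaves $\Phi$ invariant. No $\phi_{kl}$ vanishes at $(1,1)$. It follows first that $e\in\Phi$, and then that no $\phi_{kl}$ is orthogonal to $\Phi$. So $\Sigma$ is the whole spectrum, which has at least three distinct elements. Hence no set of critical eigenvalues is decoupled.
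\end{proof}

For pure diffusion with $\omega=1$, the spectrum is symmetric about zero, and $\rho_m=|\lambda_{2m+1}|$ for $2m<n$. An optimal coarse space then does the work of a spectral one of twice its dimension. For $0<c<2/h$, no spectral coarse space of dimension $m\ge2$ is optimal, unless $\lambda_{m+1}=0$.

Table \ref{tab} compares \eqref{eq:eig} with the results of the stochastic optimization in \cite[Table 1]{CV}. We use $N=10$, which reproduces the spectral values printed there after truncation to two digits. For $c=0$, and for $m=1$, the reported values agree in those digits with $r_m$, which Theorem \ref{thm:model} proves to be the global minimum. In the remaining cases they lie below $r_m$, in line with the strict inequality of the theorem.

\begin{table}[h]
\centering
\begin{tabular}{c|l|cccc}
$c$ & & $m=1$ & $m=5$ & $m=10$ & $m=15$\\ \hline
0 & $|\lambda_{m+1}|$ & 0.959 & 0.900 & 0.807 & 0.748\\
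  & $r_m$ & 0.900 & 0.807 & 0.655 & 0.535\\
  & optimized in \cite{CV} & 0.90 & 0.80 & 0.65 & 0.53\\ \hline
10 & $|\lambda_{m+1}|$ & 0.855 & 0.802 & 0.719 & 0.666\\
  & $r_m$ & 0.802 & 0.719 & 0.583 & 0.477\\
  & optimized in \cite{CV} & 0.80 & 0.67 & 0.55 & 0.37
\end{tabular}
\caption{Convergence factors for $\omega=1$. The rows $|\lambda_{m+1}|$ and $r_m$ are evaluated from \eqref{eq:eig} with $N=10$.}\label{tab}
\end{table}

\begin{thebibliography}{99}

\bibitem{ABKKSS} A.~Ali, J.~Brannick, K.~Kahl, O.~A.~Krzysik, J.~B.~Schroder, and B.~S.~Southworth. Generalized optimal AMG convergence theory for nonsymmetric and indefinite problems. arXiv:2401.11146, 2024.

\bibitem{BS} G.~Barkai and I.~Shames. On the NP-hardness of unconstrained static output feedback stabilization. arXiv:2609.38728, 2026.

\bibitem{BCKFH} J.~Brannick, F.~Cao, K.~Kahl, R.~D.~Falgout, and X.~Hu. Optimal interpolation and compatible relaxation in classical algebraic multigrid. \emph{SIAM J. Sci. Comput.}, 40:A1473--A1493, 2018.

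\bibitem{CE} R.~Carden and M.~Embree. Ritz value localization for non-Hermitian matrices. \emph{SIAM J. Matrix Anal. Appl.}, 33:1320--1338, 2012.

\bibitem{CKZ} M.-D.~Choi, D.~W.~Kribs, and K.~\.Zyczkowski. Higher-rank numerical ranges and compression problems. \emph{Linear Algebra Appl.}, 418:828--839, 2006.

\bibitem{CV} G.~Ciaramella and T.~Vanzan. On the asymptotic optimality of spectral coarse spaces. In \emph{Domain Decomposition Methods in Science and Engineering XXVI}, pages 187--195. Springer, 2023. arXiv:2103.09598.

\bibitem{CV2} G.~Ciaramella and T.~Vanzan. Spectral coarse spaces for the substructured parallel Schwarz method. \emph{J. Sci. Comput.}, 91:69, 2022.

\bibitem{FP} K.~Fan and G.~Pall. Imbedding conditions for Hermitian and normal matrices. \emph{Canad. J. Math.}, 9:298--304, 1957.

\bibitem{GN} L.~Garc\'ia Ramos and R.~Nabben. On optimal algebraic multigrid methods. arXiv:1906.01381, 2019.

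\bibitem{GJ} M.~R.~Garey and D.~S.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{KSW} O.~A.~Krzysik, B.~S.~Southworth, G.~A.~Wimmer, A.~Ali, J.~Brannick, and K.~Kahl. Optimal transfer operators in algebraic two-level methods for nonsymmetric and indefinite problems. arXiv:2505.05598, 2025.

\bibitem{Lov} L.~Lov\'asz. Coverings and colorings of hypergraphs. In \emph{Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing}, pages 3--12, 1973.

\bibitem{NR} R.~Nabben and L.~Rooch. Optimal transfer operators for nonsymmetric two-grid methods. arXiv:2604.21648, 2026.

\bibitem{XZ} J.~Xu and L.~Zikatanov. Algebraic multigrid methods. \emph{Acta Numer.}, 26:591--721, 2017.

\bibitem{YBL} D.~C.~Youla, J.~J.~Bongiorno, and C.~N.~Lu. Single-loop feedback-stabilization of linear multivariable dynamical plants. \emph{Automatica}, 10:159--173, 1974.

\end{thebibliography}
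\end{document}
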